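# On the Critical Sample Size for Clustering Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability methods accept a clustering model when independent samples lead to nearly the same partition. Almost any model passes this test once the sample is large enough, even if its clusters are arbitrary slices of a smooth density. How large the sample must be has remained unclear. Counting parameters suggests that $k$ clusters should settle down after roughly $k$ observations.

In this paper, we show that in low dimensions the exponent is different. For data of intrinsic dimension $d\le3$ whose density is smooth in some region, optimal centroid-based clustering has instability at least a constant times $\min\{1,k^{2/d}/\sqrt m\}$, for all large $k$ and all sample sizes $m\gtrsim k\log k$. Thus stability requires on the order of $k^{4/d}$ samples. No central limit theorem, symmetry, or assumption on the optimal clustering is needed. We then show that the exponent is sharp. On the line, the bound is attained by every smooth positive density, and for $k\log k\ll m\ll k^4$ the instability tends to the chance level $1/4$. In the plane, we give distributions whose critical sample size is $k^2$ up to logarithms. In three dimensions, the bound is attained in the large sample regime by a local optimum.

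## 1 Introduction

A common way to choose the number of clusters $k$ is to cluster several random samples, and to prefer a value of $k$ for which the results agree ([16], [24]). The hope is that real clusters will be found again and again, while artificial ones will move from sample to sample. For a fixed $k$ and an unlimited sample, this hope fails: $k$-means is stable whenever its objective has a unique optimum, meaningful or not ([6], [4]).

Shamir and Tishby ([20], [21]) showed that some information survives. Under a central limit condition, the instability on samples of size $m$, multiplied by $\sqrt m$, converges to an explicit integral over the cluster boundaries. They asked what this integral means, and what happens for smaller samples. Behind both questions is the quantity that motivated their work, namely the sample size beyond which artificial clusters also become stable.

Little is known about this quantity. It admits no distribution-free upper bound [5], and the available guarantees involve margin or curvature parameters of the unknown optimum (e.g. [18]). For growing $k$ on the line, Wong [25] determined the lengths of the sample clusters, but stability depends on their positions. Experiments show that instability varies systematically with $k$ even on featureless data. This is usually corrected by normalization ([16], [14]), and the survey [24] singles out normalization as a basic issue that is poorly understood.

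In this paper, we prove that a smooth distribution of dimension $d\le3$ cannot be cut into $k$ stable clusters by the optimal centroid-based algorithm with fewer than about
$$k^{4/d}$$
samples. Equivalently, clusters of diameter below $m^{-1/4}$ are never reproducible where the density is smooth. In contrast, $k$ equally heavy and sufficiently separated groups are recovered from $O(k\log k)$ samples. So there is a polynomially wide range of sample sizes in which real and artificial clusters differ in instability by a constant. We complement the lower bound with matching upper bounds, and we show that the same exponent governs the Shamir–Tishby integral. To our knowledge, these are the first results that identify how instability depends on $k$ for smooth distributions.

The mechanism comes from statistical physics. Larkin [17] and Imry and Ma [15] predicted that weak disorder destroys order associated with a continuous symmetry below four dimensions. For spin systems this was proved in [1] and quantified in [10]. Here the centroids play the role of a crystal, and the sampling noise is the disorder. We borrow from this literature the use of two opposite deformations, and the idea of deforming the disorder together with the configuration (see [11]). Our resampling step is in the spirit of [9]. The main new difficulty is that there is no known ordered state to perturb: for a general density the optimal centroids are unknown, and they need not be unique.

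All proofs are given in the supplementary material at the end of the paper.

## 2 Problem Setting and Notation

Let $P$ be a distribution with compact support $\mathcal X\subset\mathbb R^n$. We write $Pf=\int f\,dP$, and $P_S$ for the empirical measure of a sample $S$ of $m$ independent points. A convex function $\Upsilon$ defines the Bregman divergence
$$d_\Upsilon(x,z)=\Upsilon(x)-\Upsilon(z)-\langle x-z,\nabla\Upsilon(z)\rangle .$$
The choice $\Upsilon(x)=|x|^2$ gives $k$-means.

Centroids range over a compact convex neighborhood $\mathcal K$ of the convex hull of $\mathcal X$. For $\theta=(\theta_1,\dots,\theta_k)\in\mathcal K^k$, let
$$\ell_\theta(x)=\min_j d_\Upsilon(x,\theta_j),\qquad R(\theta)=P\ell_\theta .$$
The cluster $V_{\theta,j}$ consists of the points for which $j$ is the smallest minimizing index, and $\theta(x)$ is the centroid of the cluster containing $x$. The algorithm returns a measurably chosen global minimizer $\hat\theta(S)$ of $P_S\ell_\theta$. Each of its centroids is the mean of the sample points in its cluster [3, Proposition 1].

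We compare clusterings by the mass that changes cluster under the best matching of labels:
$$d_P(\theta,\theta')=1-\max_{\pi}\sum_jP(V_{\theta,j}\cap V_{\theta',\pi(j)}).$$
A lower bound on this distance also holds for any fixed labeling, such as the one in [21]. For independent samples $S_1,S_2$ of size $m$, define
$$\operatorname{Instab}(k,m)=\mathbb E\,d_P\big(\hat\theta(S_1),\hat\theta(S_2)\big).$$
The letters $c,C$ denote positive constants, independent of $k$ and $m$, which may change from line to line.

## 3 Sufficient Conditions for Instability

The following conditions concern only the distribution and the divergence. They say nothing about the optimal clustering.

**Conditions.**

1. ***Dimension Condition:*** *For some integer $d$ and constant $K$, we have $K^{-1}r^d\le P(B(x,r))\le Kr^d$ for all $x\in\mathcal X$ and $0<r\le1$.*
2. ***Smooth Patch Condition:*** *There is an open set $U\subset\mathcal K$ such that $\mathcal X\cap U$ is a non-empty smooth $d$-dimensional submanifold, on which $P$ has a smooth positive density.*
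3. ***Regularity Condition:*** *$\Upsilon$ is smooth, with a positive definite Hessian, on $\mathcal K$.*

For example, these hold for $k$-means with a smooth positive density on a convex body or a compact manifold. They also cover kernel $k$-means on such data when the feature map is a smooth finite-dimensional embedding, as for inhomogeneous polynomial kernels. In all cases $d$ is the intrinsic dimension. We write
$$a=k^{-1/d}$$
for the typical diameter of a cluster.

Let $v$ be a smooth vector field, compactly supported in $U$ and tangent to $\mathcal X$. We call its flow $T_t$ *admissible* if $d=1$ or if it preserves $P$. Non-trivial admissible flows always exist. For $d\ge2$, take $v=p^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ in local coordinates with density $p$, where $\chi$ is a bump function, and extend $v$ off the manifold. We write $T_t\theta$ for the result of moving every centroid by $T_t$.

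The starting point is that a sample always has a nearly optimal clustering whose law is a displaced copy of the law of the optimal one.

**Proposition 1.** *Let $T_t$ be admissible, and let $|t|\le c$, $k\ge C$ and $m\ge Ck\log k$. There is a coupling of two samples $S,S'$, each drawn from $P$, such that $\theta^t=T_t\hat\theta(S')$ satisfies*
$$\mathbb E\Big[P_S\ell_{\theta^t}-\min_\theta P_S\ell_\theta\Big]\le Ca^2\Big(t^2+\mathbf 1_{d=1}\,|t|\sqrt{k\log k/m}\Big)+Cm^{-10}.$$

Our central result turns this into a lower bound on instability.

**Theorem 1.** *Assume the conditions hold with $d\le3$. Then for all $k\ge C$ and $m\ge Ck\log k$,*
$$\Pr\left(d_P\big(\hat\theta(S_1),\hat\theta(S_2)\big)\ge c\min\Big\{1,\frac{k^{2/d}}{\sqrt m}\Big\}\right)\ge c .$$
*In particular, $\operatorname{Instab}(k,m)\ge c^2$ whenever $Ck\log k\le m\le k^{4/d}$. The constants depend only on $n,d,K,\mathcal K,\Upsilon,U$ and the restriction of $P$ to $U$.*

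By a Chernoff bound, an average of $q$ independent such distances obeys a lower bound of the same order, except with probability exponentially small in $q$. Informally, the rate comes from three quantities:

- **The cost of a displacement.** Moving the centroids along a smooth flow by a distance $t$ strains each cluster by about $t$. The objective has size $a^2$, so it rises by only $a^2t^2$. Moving them incoherently would cost $t^2$.
- **The gain from the noise.** The same displacement changes the loss of a typical point by about $at$. It therefore changes the empirical objective by a random amount of order $at/\sqrt m$.
- **The mass that switches clusters.** The two effects balance at $t\approx1/(a\sqrt m)$. A fraction $t/a\approx k^{2/d}/\sqrt m$ of the data then changes cluster.

The independent errors of the individual cluster means would suggest the rate $\sqrt{k/m}$. The collective motion is larger exactly when $d<4$.

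Below the critical size, the pattern of the clusters is washed out altogether. Let $\bar\ell(x)=\mathbb E\,\ell_{\hat\theta(S)}(x)$ be the expected divergence of a fixed point $x$ from its centroid.

**Theorem 2.** *Assume the conditions hold with $d\le3$, and let $k\to\infty$ with $k\log k\ll m\ll k^{4/d}$. Then for every admissible flow and every $t=O(a)$,*
$$P\,\big|\bar\ell\circ T_t-\bar\ell\big|=o(a^2).$$

For a single sample, $\ell_{\hat\theta}$ oscillates by order $a^2$ over distances of order $a$, as one passes from centroids to boundaries. The theorem says that these oscillations cancel when we average over samples.

## 4 When is the Bound Tight?

We now give upper bounds. Throughout this section the algorithm is $k$-means, and $d=n$.

### 4.1 Clustering on the Line

In one dimension, Theorem 1 is sharp for every smooth positive density.

**Theorem 3.** *Let $P$ have a smooth positive density on $[0,1]$.*

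*(a) For all $k\ge C$ and $m\ge Ck\log k$,*
$$c\min\{1,k^2/\sqrt m\}\le\operatorname{Instab}(k,m)\le C\min\{1,k^2/\sqrt m\}.$$

*(b) If $k\to\infty$ and $k\log k\ll m\ll k^4$, then $\operatorname{Instab}(k,m)\to1/4$.*

The value $1/4$ is the expected distance between two grids of equal spacing with independent uniform offsets. Below $k^4$ samples, the instability is thus at chance level, and its limit is the same for all densities.

### 4.2 Clustering in the Plane

In higher dimensions, no upper bound can hold for every smooth density, since the optimum need not be unique. We therefore test sharpness on a family of examples.

Let $\Lambda\subset\mathbb R^d$ be a lattice with a basis $w_1,\dots,w_d$ of shortest vectors. For $k=\nu^d$, let
$$J=\Big\{\sum_i r_iw_i:\ r_i\in\{1,\dots,\nu\}\Big\}.$$
Let $\Omega$ be the union of the Voronoi cells of $\Lambda$ centered at the points of $J$, and let $P_{\Lambda,k}$ be uniform on $\Omega$. After scaling $\Omega$ to unit volume, these distributions satisfy our conditions with a common constant $K$ and, for large $k$, a common patch. Theorem 1 therefore applies to them uniformly.

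**Theorem 4.** *Let $\Lambda$ be the hexagonal lattice, and cluster $P_{\Lambda,k}$ into $k\to\infty$ clusters. If $Ck\log k\le m\le k^2$, then $\operatorname{Instab}(k,m)\ge c$. If $m\gg k^2\log^4k$, then $\operatorname{Instab}(k,m)\to0$.*

The second statement concerns the global minimizer, so its proof must exclude all competing configurations, including those with defects.

### 4.3 The Large Sample Regime

Finally, we return to the limit of [21], which also applies to local optima. Let $\theta$ be a local minimizer of $R$ with clusters $V_j$. Let $p$ be the density, and let $F_{ij}$ be the boundary between $V_i$ and $V_j$. If the centroids move with velocities $u=(u_j)$, this boundary moves with normal speed
$$\beta_{ij}(x;u)=\frac{\langle x-\theta_i,u_i\rangle-\langle x-\theta_j,u_j\rangle}{|\theta_i-\theta_j|}.$$
Call $\theta$ *regular* if $R/2$ has a positive definite Hessian at $\theta$, given by Pollard's formula [19]:
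$$(Hu)_i=P(V_i)u_i-\sum_{j\ne i}\int_{F_{ij}}(x-\theta_i)\,\beta_{ij}(x;u)\,p(x)\,dx. \tag{1}$$
Let $Z=H^{-1}\xi$, where the $\xi_j$ are independent centered Gaussian vectors with covariances $\Sigma_j=\int_{V_j}(x-\theta_j)(x-\theta_j)^\top dP$. In this notation, the limit of the rescaled estimator in [21, Theorem 1] is
$$\widehat{\operatorname{instab}}(\theta)=\sqrt2\;\mathbb E\sum_{i<j}\int_{F_{ij}}|\beta_{ij}(x;Z)|\,p(x)\,dx .$$

**Theorem 5.** *(a) Assume the conditions hold with $d\le3$, and fix $L$. For large $k$, every regular local minimizer with $\ell_\theta\le La^2$ on $\mathcal X$ satisfies $\widehat{\operatorname{instab}}(\theta)\ge ck^{2/d}$.*

*(b) For each lattice below, $J$ is a regular local minimizer for $P_{\Lambda,k}$. For $d\le2$ it is the unique global minimizer. As $k\to\infty$:*

| $d$ | $\Lambda$ | $\widehat{\operatorname{instab}}(J)$ |
|---|---|---|
| 1 | $\mathbb Z$ | $(1+o(1))\,2k^2/(9\sqrt\pi)$ |
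| 2 | hexagonal | $\Theta(k)$ |
| 3 | body-centered cubic | $\Theta(k^{2/3})$ |
| 4 | $D_4$ | $O(\sqrt{k\log k})$ |

It was tentatively suggested in [21] that instability grows with $k$ because the total area of the boundaries grows. In these examples the area is only of order $k^{1/d}$. For $d\le3$ the integral grows like the square of the area, because of the small eigenvalues of $H$. The last row shows that the polynomial excess over $\sqrt k$ can disappear in dimension four.

## 5 Conclusions and Future Work

We showed that in dimension $d\le3$, optimal centroid-based clustering needs on the order of $k^{4/d}$ samples to cut a smooth distribution into $k$ reproducible pieces. One rate, $\min\{1,k^{2/d}/\sqrt m\}$, bounds the instability from nearly linear sample sizes up to the central limit regime. It is exact on the line, and its exponent cannot be improved in the plane.

Several questions remain. In three dimensions we proved sharpness only for a local optimum in the large sample regime. A global statement appears to require a solution of the optimal quantization problem in $\mathbb R^3$. We make no finite-sample claim for $d\ge4$. Finally, Theorems 1–4 concern global minimizers, and it would be useful to know the critical sample size for Lloyd's algorithm with the common initializations.

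---

# Supplementary Material

Write $\gamma=\sqrt{k\log k/m}$. We always take $k$ large and $\gamma$ small. Then $m/k$ exceeds any prescribed multiple of $\log m$. By Condition 3, $d_\Upsilon(x,z)\asymp|x-z|^2$ and $\nabla_zd_\Upsilon(x,z)=\nabla^2\Upsilon(z)(z-x)$.

## A Proofs for Section 3

### A.1 Preliminaries

**Lemma 1.** *There is a constant $L$ with the following property. If $S$ is drawn from a distribution $Q$ with $\frac12\le dQ/dP\le2$, then $\ell_{\hat\theta(S)}\le La^2$ on $\mathcal X$ with probability at least $1-m^{-10}$.*

We call $\theta$ *fine* if $\ell_\theta\le La^2$ on $\mathcal X$.

*Proof.* By Condition 1, $\mathcal X$ is covered by $Cr^{-d}$ balls of radius $r$. Fix a large $M$. By a Chernoff bound over a net, with probability $1-Cke^{-cm/k}$ every ball of radius $Ma$ centered in $\mathcal X$ has $P_S$-mass at least $cM^d/k$.

Let $\rho^2=\max_{\mathcal X}\ell_{\hat\theta}$, and suppose that $\rho\ge C_1Ma$ with $C_1$ large. Adding a centroid at the maximizing point lowers the objective by at least $c\rho^2M^d/k$.

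On the other hand, no cluster of an optimal solution is empty, so all centroids are within $C\rho$ of $\mathcal X$. At least $k/2$ clusters have $P_S$-mass at most $2/k$. By the covering bound, two of their centroids are within $C\rho$ of each other. Deleting one of them raises the objective by at most $C\rho^2/k$. For large $M$, this contradicts optimality. ∎

**Lemma 2.** *Let $S$ be drawn from any distribution $Q$ on $\mathcal X$. Let $F(x,u)$ be 1-Lipschitz in $u$, with $|F(x,0)|\le Ca^2$. With suprema over all $\theta$ such that $\ell_\theta\le Ca^2$ on $\mathcal X$,*
$$\mathbb E\sup_\theta\big|(P_S-Q)F(\cdot,\ell_\theta)\big|\le Ca^2\gamma,\qquad \mathbb E\sup_\theta\sum_j\big|(P_S-Q)[(x-\theta_j)\mathbf 1_{V_{\theta,j}}]\big|\le Ca\gamma .$$

*Proof.* Consider the functions $x\mapsto B_{j(x)}(x)$, where $j(x)=\arg\min_jA_j(x)$ and $A_1,B_1,\dots,A_k,B_k$ are affine. Whether such a function exceeds given levels at $N$ given points is determined by the signs of at most $Nk^2$ affine forms in its $D=2k(n+1)$ coefficients. There are at most $(CNk^2/D)^D$ sign patterns. So the class has VC-subgraph dimension $O(k\log k)$.

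The class contains $\ell_\theta-\Upsilon$. It also contains $\sum_j\langle e_j,x-\theta_j\rangle\mathbf 1_{V_{\theta,j}}$ for all unit vectors $e_j$. Adding $\Upsilon$ and composing with $F$ does not increase covering numbers. The claims follow from the uniform entropy bound and the maximal inequality [23, Theorems 2.6.7 and 2.14.1], with envelopes $Ca^2$ and $Ca$. ∎

**Lemma 3.** *If $\hat\theta,\hat\theta'$ are computed from two samples from $P$, then*
$$P|\ell_{\hat\theta}-\ell_{\hat\theta'}|\le Ca^2\,d_P(\hat\theta,\hat\theta')+O_{\Pr}(a^2\gamma).$$

*Proof.* We may assume that both are fine. Label their clusters $V_j,V_j'$ by an optimal matching, and put $\delta=d_P(\hat\theta,\hat\theta')$. The points outside $\bigcup_j(V_j\cap V_j')$ contribute at most $Ca^2\delta$. On $V_j\cap V_j'$, the losses differ by at most $Ca|\hat\theta_j-\hat\theta_j'|$.

Now integrate $\hat\theta_j-\hat\theta'_j=(x-\hat\theta_j')-(x-\hat\theta_j)$ over $V_j\cap V_j'$. This gives
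$$P(V_j\cap V_j')\,|\hat\theta_j-\hat\theta_j'|\le\Big|\int_{V_j}(x-\hat\theta_j)\,dP\Big|+\Big|\int_{V_j'}(x-\hat\theta_j')\,dP\Big|+Ca\,P(V_j\triangle V_j').$$
The empirical versions of the two integrals vanish. By Lemma 2, the sum over $j$ is at most $O_{\Pr}(a\gamma)+Ca\delta$. ∎

### A.2 Deformations

Fix an admissible flow, and put $\delta_t(x,z)=d_\Upsilon(T_tx,T_tz)$. This function is smooth, and for every $t$ it vanishes to second order on the diagonal. Hence so do its $t$-derivatives, and
$$|\delta_t-\delta_0|\le C|t|\delta_0,\qquad|\delta_t+\delta_{-t}-2\delta_0|\le Ct^2\delta_0 . \tag{2}$$
In particular,
$$\ell_{T_t\theta}\circ T_t=(1+O(t))\,\ell_\theta. \tag{3}$$

Let $\rho_t$ be the density, relative to $P$, of the law of $T_{-t}X$ for $X\sim P$. Then $Pf=P(\rho_t\,f\circ T_t)$. We have $\rho_t=1$ when $d\ge2$, and in all cases
$$|\rho_t-1|\le C|t|,\qquad|\rho_t+\rho_{-t}-2|\le Ct^2. \tag{4}$$

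**Proof of Proposition 1.** Put $\alpha_-=(1-\rho_t)_+$ and $\alpha_+=(\rho_t-1)_+$, so that $P\alpha_-=P\alpha_+$. Draw $S'$ from $P$. Independently replace each of its points $x$, with probability $\alpha_-(x)$, by a fresh point with $P$-density $\alpha_+/P\alpha_+$. The resulting sample $S''$ is drawn from $\rho_tP$, so $S=T_tS''$ is drawn from $P$. For $d\ge2$, no point is replaced.

Let $\theta'=\hat\theta(S')$ and $f_t(x)=\delta_t(x,\theta'(x))$, so that $f_0=\ell_{\theta'}$. Then $P_S\ell_{\theta^t}\le P_{S''}f_t$, and
$$\mathbb E[P_{S''}f_t\mid S']=P_{S'}f_t-P_{S'}(\alpha_-f_t)+P_{S'}(\alpha_-)\frac{P(\alpha_+f_t)}{P\alpha_+}.$$
The last two terms are absent if $\rho_t=1$. Otherwise, replace $f_t$ by $f_0$ in them, at a cost of $O(a^2t^2)$ when $\theta'$ is fine. Then replace $P_{S'}$ by $P$ in them, at an expected cost of $O(a^2|t|\gamma)$ by Lemma 2.

Let $D_t\ge0$ be the excess loss in the proposition. Since $S$ and $S'$ have the same law, $\mathbb E\min_\theta P_S\ell_\theta=\mathbb EP_{S'}f_0$. Therefore
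$$\mathbb ED_t\le\mathbb E\big[P_{S'}(f_t-f_0)+P((\rho_t-1)f_0)\big]+Ca^2(t^2+\mathbf 1_{d=1}|t|\gamma)+Cm^{-10}.$$
Add the same inequality for $-t$, and use (2), (4) and $D_{-t}\ge0$. ∎

The next lemma shows that a displacement changes the losses of individual points at first order. Define
$$\sigma_\theta(x)=\langle x-z,\nabla^2\Upsilon(z)v(z)\rangle,\qquad\text{where } z=\theta(x).$$

**Lemma 4.** *Suppose that $v$ does not vanish identically on $\mathcal X$. Let $\theta$ be fine, and put $g_t=\ell_\theta-\ell_{T_t\theta}$. Then $P|\sigma_\theta|\ge ca$. Moreover, for $|t|\le ca$,*
$$\sup_{\mathcal X}|g_t|\le Ca|t|,\qquad|Pg_t|\le Ca^2|t|,\qquad P|g_t|+P|g_{-t}|\ge ca|t|.$$

*Proof.* Fix a small closed ball $B\subset U$, centered in $\mathcal X$, on which $v\neq0$. Let $z$ be a centroid within $O(a)$ of $B\cap\mathcal X$. Near $z$, the derivative of $x\mapsto\langle x-z,\nabla^2\Upsilon(z)v(z)\rangle$ along the tangent field $v$ is at least $c$. So the points of $\mathcal X$ within $O(a)$ of $z$ at which this function has absolute value at most $\eta a$ have mass at most $C\eta a^d$. Summing over the $k$ centroids gives $P(B\cap\{|\sigma_\theta|\le\eta a\})\le C\eta$. A small fixed $\eta$ yields $P|\sigma_\theta|\ge ca$.

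The bound on $\sup|g_t|$ follows from the formula for $\nabla_zd_\Upsilon$. The bound on $Pg_t$ follows from (3) and (4). Finally, with $z=\theta(x)$,
$$g_{\pm t}(x)\ge d_\Upsilon(x,z)-d_\Upsilon(x,T_{\pm t}z)\ge\pm t\,\sigma_\theta(x)-Ct^2 .$$
Hence $|g_t|+|g_{-t}|\ge|t\sigma_\theta|-Ct^2$, and we integrate. ∎

### A.3 Tilting the Sample

Take $S=(X_i)$, $S'$, $\theta^t$ and $D=D_t$ from Proposition 1. For $d=1$ we have $\sqrt{k\log k}=o(1/a)$. So in every dimension, as $k\to\infty$,
$$\sqrt m\,\mathbb ED\le Ca^2t^2\sqrt m+o(a|t|)+Cm^{-9}. \tag{5}$$

Given a deterministic bounded function $g$, let $h$ be $\frac14\operatorname{sign}(g-Pg)$ minus its mean. Then
$$|h|\le\tfrac12,\qquad Ph=0,\qquad P(hg)=\tfrac14P|g-Pg|.$$
Fix $0<\epsilon\le m^{-1/2}$. Independently of everything else, draw $I_i\sim\text{Bernoulli}(\epsilon)$ and $Y_i\sim(1+h)P$. Form $S^+$ from $S$ by replacing $X_i$ with $Y_i$ whenever $I_i=1$, and put $\theta^+=\hat\theta(S^+)$.

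The sample $S^+$ is drawn from $(1+\epsilon h)P$. The $\chi^2$-divergence of its law from that of $S$ is at most $(1+\epsilon^2/4)^m-1\le\epsilon^2m$. Hence, for every event $A$,
$$|\Pr(S^+\in A)-\Pr(S\in A)|\le\epsilon\sqrt{m\Pr(S\in A)} . \tag{6}$$

Define
$$\Delta^{\rm in}f=\frac1{\epsilon m}\sum_iI_if(Y_i),\qquad\Delta^{\rm out}f=\frac1{\epsilon m}\sum_iI_if(X_i),\qquad\Delta=\Delta^{\rm in}-\Delta^{\rm out}=\frac{P_{S^+}-P_S}{\epsilon}.$$
We have $P_{S^+}\ell_{\theta^+}\le P_{S^+}\ell_{\theta^t}$ and $P_S\ell_{\theta^t}\le P_S\ell_{\theta^+}+D$. Adding these gives the key inequality
$$\Delta(\ell_{\theta^+}-\ell_{\theta^t})\le D/\epsilon . \tag{7}$$

If $f$ is determined by $(S,S')$, then
$$\mathbb E[\Delta^{\rm in}f\mid S,S']=P((1+h)f),\qquad\mathbb E[\Delta^{\rm out}f\mid S,S']=P_Sf. \tag{8}$$
Given $S^+$, a point $x$ of $S^+$ is a replacement with probability $\epsilon\omega(x)$, where $\omega=(1+h)/(1+\epsilon h)\le3$. In that case, the discarded point has law $P$. So if $f$ is determined by $S^+$, then
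$$\mathbb E[\Delta^{\rm in}f\mid S^+]=P_{S^+}(\omega f),\qquad\mathbb E[\Delta^{\rm out}f\mid S^+]=P_{S^+}(\omega)\,Pf. \tag{9}$$

### A.4 Proof of Theorem 1

Put $s=\min\{1,a^{-2}m^{-1/2}\}$, and suppose the theorem fails. Then there is a sequence of instances, sharing the data on which the constants may depend, such that
$$k\to\infty,\qquad\gamma\to0,\qquad d_P(\hat\theta(S_1),\hat\theta(S_2))=o_{\Pr}(s).$$
Since $d\le3$,
$$\gamma/s=\max\{\gamma,\ k^{-2/d}\sqrt{k\log k}\}\to0 .$$
By Lemmas 1 and 3 and Fubini's theorem, there are deterministic fine $\theta^*$ with $P|\ell_{\hat\theta(S)}-\ell_{\theta^*}|=o_{\Pr}(sa^2)$. By Lemma 2,
$$(P+P_S)\,|\ell_{\hat\theta(S)}-\ell_{\theta^*}|=o_{\Pr}(sa^2). \tag{10}$$

Fix a non-trivial admissible flow and a small $\tau>0$. The constants below do not depend on $\tau$. By Lemma 4, we can choose $t=\pm\tau sa$ so that $g=\ell_{\theta^*}-\ell_{T_t\theta^*}$ satisfies
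$$P|g-Pg|\ge c\tau sa^2,\qquad\sup|g|\le Csa^2 .$$
Apply Section A.3 with this $g$ and with $\epsilon=m^{-1/2}$. The variable $\Delta g$ has mean $P(hg)$, and variance at most $4\sup|g|^2/(\epsilon m)=o(s^2a^4)$. Therefore
$$\Delta g\ge c\tau sa^2-o_{\Pr}(sa^2).$$

Now write $\ell_{\theta^+}-\ell_{\theta^t}=g+e^+-e^t$, where
$$e^+=\ell_{\theta^+}-\ell_{\theta^*},\qquad e^t=\ell_{\theta^t}-\ell_{T_t\theta^*}.$$

By (6), the estimate (10) also holds for $S^+$. Applying (9) to $|e^+|$, and then the conditional Markov inequality, gives $\Delta e^+=o_{\Pr}(sa^2)$.

By (3), (4), and (10) applied to $S'$, with probability tending to one we have
$$P|e^t|\le2P|\ell_{\hat\theta(S')}-\ell_{\theta^*}|+Ca^2|t|=o_{\Pr}(sa^2).$$
Lemma 2 gives the same bound for $P_S|e^t|$. Applying (8) to $|e^t|$ gives $\Delta e^t=o_{\Pr}(sa^2)$.

Inequality (7) now reads $\sqrt m\,D\ge c\tau sa^2-o_{\Pr}(sa^2)$. Since $D\ge0$, it follows that
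$$\liminf\frac{\sqrt m\,\mathbb ED}{sa^2}\ge c\tau .$$
But $sa^2\sqrt m\le1$ and $sa^2\ge m^{-2}$, so (5) bounds the same ratio by $C\tau^2+o(1)$. For small $\tau$ this is a contradiction. ∎

### A.5 Proof of Theorem 2

Put $g=\bar\ell-\mathbb E\ell_{\theta^t}$. By (3), (4) and Lemma 1, we have $g=\bar\ell-\bar\ell\circ T_{-t}+o(a^2)$ uniformly, and $Pg=o(a^2)$.

Apply Section A.3 with $\epsilon=\eta/\sqrt m$, for a fixed $\eta\in(0,1)$. By (8), (9) and Lemma 2,
$$\mathbb E\Delta\ell_{\theta^t}=P(h\,\mathbb E\ell_{\theta^t})+o(a^2),\qquad\mathbb E\Delta\ell_{\theta^+}=P(h\,\mathbb E\ell_{\theta^+})+o(a^2).$$
By (6) and Lemma 1, $|\mathbb E\ell_{\theta^+}-\bar\ell|\le C\eta a^2+o(a^2)$. Since $a^2\sqrt m\to0$, (5) gives $\mathbb ED/\epsilon=o(a^2)$.

Taking expectations in (7) yields $P|g-Pg|\le C\eta a^2+o(a^2)$. Let $\eta\to0$, and change variables by $T_t$. ∎

## B Proof of Theorem 3

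Here $a=1/k$. For a finite sequence $u$, extended by zeros on both sides, let $\|\nabla u\|^2=\sum_j(u_j-u_{j-1})^2$. For sequences of length at most $k$, we have $\|u\|_\infty^2\le k\|\nabla u\|^2$ and $|u|\le k\|\nabla u\|$.

**Step 1: growth of the objective.** We use the usual companding coordinate $y=G(x)\in[0,1]$, with $G'\propto p^{1/3}$. Let $\mu(y,y')$ be the $P$-mean of the interval $G^{-1}[y,y']$, and let $w(y,y')$ be the $P$-integral of $(x-\mu)^2$ over it. The ratio $w/(y'-y)^3$ extends to a smooth symmetric function, which equals a constant $A>0$ on the diagonal. Hence
$$w(y,y')=A(y'-y)^3+(y'-y)^5q(y,y')$$
with $q$ smooth.

For boundaries $0=b_0\le\dots\le b_k=1$, put $l_j=b_j-b_{j-1}$ and $W(b)=\sum_jw(b_{j-1},b_j)$. Choose $L'\ge1$ so that the clusters of every fine $\theta$ satisfy $l_j\le L'a$. Let $b^*$ minimize $W$ on the convex set $\{0\le l_j\le L'a\}$. On this set,
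$$W(b)=Aa^2+A\sum_j(l_j-a)^2(l_j+2a)+O(a^4).$$
Comparing with equal lengths gives $\sum_j(l_j^*-a)^2\le Ca^3$. In particular, $l_j^*\ge a/2$.

Let $b$ belong to the same set, and put $u=b-b^*$. At $b$, the function $\sum_jl_j^3$ exceeds its linearization at $b^*$ by
$$\sum_j(l_j-l_j^*)^2(l_j+2l_j^*)\ge a\|\nabla u\|^2 .$$
Along the segment from $b^*$ to $b$, the rest of $W$ has second derivative bounded in absolute value by $C(a^3\|\nabla u\|^2+a^4\|u\|_\infty^2)\le Ca^3\|\nabla u\|^2$. Since $\langle\nabla W(b^*),u\rangle\ge0$, we obtain $W(b)-W(b^*)\ge ca\|\nabla u\|^2$.

Put $\theta_j^*=\mu(b_{j-1}^*,b_j^*)$, so that $R(\theta^*)\le W(b^*)$. Let $\theta\in[0,1]^k$ be fine and increasing, with cluster boundaries $b$, and put $e_j=\theta_j-\mu(b_{j-1},b_j)$. Then $R(\theta)\ge W(b)+c\sum_jl_je_j^2$. If $l_j<a/4$, then $|e_j|\le Ca\le C|l_j-l_j^*|$. Consequently,
$$R(\theta)-R(\theta^*)\ge ca\,(\|\nabla u\|^2+|e|^2). \tag{11}$$

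Since $\mu$ is smooth and $\mu(y,y)=G^{-1}(y)$,
$$\theta_j-\theta_j^*=e_j+\lambda_ju_j+O(|u_j-u_{j-1}|+a|u_j|),\qquad\lambda_j=\int_0^1(G^{-1})'(b_j^*+\tau u_j)\,d\tau .$$
Also $|\lambda_j-\lambda_{j-1}|\le Ca$ and $a|u|\le\|\nabla u\|$. Hence $\|\nabla(\theta-\theta^*)\|\le C(\|\nabla u\|+|e|)$, and
$$R(\theta)-R(\theta^*)\ge ca\,\|\nabla(\theta-\theta^*)\|^2. \tag{12}$$

**Step 2: part (a).** The lower bound is Theorem 1.

For the upper bound, note that with probability $1-m^{-10}$, every interval of length $a$ has $P_S$-mass at most $Ca$. If $\ell_\theta,\ell_{\theta'}\le Ca^2$, then $\ell_{\theta'}-\ell_\theta\le Ca|\theta_j-\theta_j'|$ on $V_{\theta,j}$, and symmetrically. So on this event,
$$\|\ell_\theta-\ell_{\theta'}\|_{L^2(P_S)}\le Ca^{3/2}|\theta-\theta'|.$$

The set $\{\|\nabla(\theta-\theta^*)\|\le r\}$ is an ellipsoid whose $i$-th semi-axis is at most $Crk/i$. Its metric entropy at scale $\eta$ is therefore at most $Crk/\eta$. Put $r_0=\sqrt{k/m}$. Symmetrization and Dudley's inequality show that, for $r\ge r_0$,
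$$\Big(\mathbb E\sup_\theta|(P_S-P)(\ell_\theta-\ell_{\theta^*})|^2\Big)^{1/2}\le\frac{Ca^{3/2}rk}{\sqrt m}+Cm^{-5}\le Car_0r ,$$
where the supremum is over the fine increasing $\theta$ in the ellipsoid.

Let $\hat r=\|\nabla(\hat\theta-\theta^*)\|$. By (12), the optimality of $\hat\theta$, and Chebyshev's inequality,
$$\Pr(\hat\theta\text{ is fine and }r/2<\hat r\le r)\le C(r_0/r)^2 .$$
Summing over dyadic $r$ and using Lemma 1 gives $\mathbb E\hat r\le Cr_0$. Finally,
$$d_P(\hat\theta,\theta^*)\le C\sum_j|\hat\theta_j-\theta_j^*|\le Ck^{3/2}\hat r .$$
The triangle inequality yields $\operatorname{Instab}(k,m)\le Ck^2/\sqrt m$.

**Step 3: part (b).** Lemma 2 gives $R(\hat\theta)-R(\theta^*)=o_{\Pr}(a^2)$. By (11), all but $o_{\Pr}(k)$ clusters have $l_j=a(1+o(1))$ and $e_j=o(a)$.

Draw $x\sim P$ independently. Let $\varphi(x)\in[0,1)$ be its relative position within its cluster, in the coordinate $G$. Let $\psi$ be the 1-periodic function equal to $(y-\frac12)^2$ on $[0,1]$. Then
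$$\ell_{\hat\theta}(x)=a^2G'(x)^{-2}\psi(\varphi(x))+o_{\Pr}(a^2).$$

Take $U=(0,1)$, and $v=1/G'$ on an arbitrarily large compact subinterval. There, for fixed $\tau\in[0,1]$, the map $T_{\tau a}$ adds $\tau+o_{\Pr}(1)$ to $\varphi$ modulo 1. So Theorem 2 gives
$$\int\big|\mathbb E\psi(\varphi(x)+\tau)-\mathbb E\psi(\varphi(x))\big|\,dP(x)\to0 .$$
For $r\neq0$, the $r$-th Fourier coefficient of $\psi$ is $1/(2\pi^2r^2)\ne0$. Integrating against $e^{-2\pi ir\tau}$ therefore gives $\int|\mathbb Ee^{2\pi ir\varphi(x)}|\,dP(x)\to0$. It follows that, for two independent samples, $(\varphi(x),\varphi'(x))$ converges in law to the uniform distribution on $[0,1]^2$.

The two clusters containing $x$ overlap in a fraction $1-|\varphi-\varphi'|+o_{\Pr}(1)$ of each. Pairs of clusters that share more than half of both form a matching. Its expected mass tends to the probability that two independent uniform variables differ by less than $\frac12$, which is $\frac34$.

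Conversely, no matching does better than keeping the heaviest overlap of each cluster. For all but $o_{\Pr}(k)$ clusters, this overlap is a fraction at least $\frac12-o(1)$ of the cluster. So the expected matched mass is at most $\frac34+o(1)$. ∎

## C Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, scale the hexagons to unit area. Then $\Omega$ has area $k$, and it is a fundamental domain for $\nu\Lambda$.

For a fine $\theta$, let $\tilde\theta=\theta+\nu\Lambda$. The Voronoi cells of $\tilde\theta$ have bounded diameter. Put
$$\tilde\ell_\theta=\operatorname{dist}(\cdot,\tilde\theta)^2\le\ell_\theta,\qquad\ell^*=\operatorname{dist}(\cdot,\Lambda)^2,\qquad\mathcal E(\theta)=\int_\Omega(\tilde\ell_\theta-\ell^*).$$
Steps 1 and 2 follow the standard approach to planar crystallization ([12], [7], [22]).

**Step 1: the energy of a cell.** We use Fejes Tóth's inequality ([12]; see [7, Lemma 7]). It states that a convex $N$-gon of area $A$ has second moment at least $\kappa_NA^2$ about any point, with equality only for a regular polygon about its center. Here
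$$1/\kappa_N=2Nf(\pi/N),\qquad f(\phi)=\frac1{\cot\phi+\frac13\tan\phi}=\frac{3\sin2\phi}{2(2+\cos2\phi)} .$$
Write $\kappa=\kappa_6$. For $z\in\tilde\theta$, let its cell have $N_z$ sides, area $A_z$, and second moment $M_z$ about $z$. Define
$$\mathcal E_z=M_z-2\kappa A_z+\kappa+\kappa^2(N_z-6)/20 .$$
By Euler's formula on the torus, the average of $N_z$ is at most 6. So the sum of $\mathcal E_z$ over one period is at most $\mathcal E(\theta)$. It is smaller by at least $\kappa$ if two centroids coincide modulo $\nu\Lambda$.

Minimizing over $A_z$ gives
$$\mathcal E_z\ge\kappa^2\big(1/\kappa-1/\kappa_{N_z}+(N_z-6)/20\big).$$
For $N=3,4,5,6$, the values of $1/\kappa_N$ are $5.196\ldots$, $6$, $6.178\ldots$ and $6.235\ldots$. For all $N$ we have $1/\kappa_N<2\pi$, by comparison with a disc. Thus $\mathcal E_z\ge c$ whenever $N_z\ne6$.

If $N_z=6$, then $\mathcal E_z=(M_z-\kappa A_z^2)+\kappa(A_z-1)^2\ge0$. By compactness, a cell with small $\mathcal E_z$ is close to a regular hexagon of unit area centered at $z$. Cut it into twelve right triangles, with areas $A_i$ and with angles $\phi_i$ at $z$. Their second moments are $A_i^2/f(\phi_i)$, so
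$$\mathcal E_z=\sum_i\frac{(A_i-\kappa f(\phi_i))^2}{f(\phi_i)}+\kappa^2\Big(12f(\pi/6)-\sum_if(\phi_i)\Big).$$
Since $\sum_i\phi_i=2\pi$ and $f''(\pi/6)<0$, this is at least $c\sum_i[(A_i-\frac1{12})^2+(\phi_i-\frac\pi6)^2]$.

We conclude that there is $\eta_0>0$ with the following property. If $\mathcal E_z\le\eta_0^2$, then the cell of $z$ and the six neighbors of $z$ are within $C\sqrt{\mathcal E_z}$ of a rigid copy of the corresponding configuration in $\Lambda$.

**Step 2: rigidity.** For a square $Q$ of side at least 1, let $\mathcal E(Q)$ be the sum of $\mathcal E_z$ over the $z$ within a large fixed distance of $Q$. Suppose that $\mathcal E(Q)\le\eta_0^2$. Then the Delaunay triangles near $Q$ are nearly equilateral, with six at each vertex.

Each vertex star has an orientation-preserving piecewise affine map onto a star of $\Lambda$, unique up to a symmetry of $\Lambda$. Since $Q$ is simply connected, these maps continue to a single map $\Phi:Q\to\mathbb R^2$. On each triangle, the nearest point of $\tilde\theta$ is one of its vertices. So on the triangles at $z$,
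$$\operatorname{dist}(\nabla\Phi,SO(2))+|\tilde\ell_\theta-\ell^*\circ\Phi|\le C\sqrt{\mathcal E_z}.$$

The rigidity theorem [13, Theorem 3.1] states that for every $\Phi\in W^{1,2}(Q;\mathbb R^2)$ there is a rotation $O$ with $\|\nabla\Phi-O\|_2\le C\|\operatorname{dist}(\nabla\Phi,SO(2))\|_2$. The constant is the same for all squares. Together with Poincaré's inequality, it gives a rigid motion $M$ such that
$$\int_Q|\nabla(\Phi-M)|^2+\frac1{|Q|}\int_Q\Big(|\Phi-M|^2+|\tilde\ell_\theta-\ell^*\circ M|^2\Big)\le C\mathcal E(Q). \tag{13}$$

**Step 3: entropy.** For $\lambda\ge1$, let $\mathcal F_\lambda=\{\tilde\ell_\theta:\theta\text{ fine},\ \mathcal E(\theta)\le\lambda\}$. We claim that its covering numbers satisfy
$$\log N(\mathcal F_\lambda,L^2(P),C\eta)\le C\lambda\eta^{-2}\log^2k\qquad\text{for }k^{-1/2}\le\eta\le\eta_0. \tag{14}$$

Take a square $Q_0\supset\Omega$ whose side is a power of two of order $\nu$. By periodicity, $\mathcal E(Q_0)\le C\lambda$. Subdivide it dyadically, stopping at $Q$ when $\mathcal E(Q)\le\eta^2$ or when $Q$ has side 1. At each level, every $z$ is counted in $O(1)$ squares. So at most $C\lambda/\eta^2$ squares per level have $\mathcal E(Q)>\eta^2$, and there are $O(\lambda\eta^{-2}\log k)$ final squares.

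Record the final squares. For each one with $\mathcal E(Q)\le\eta^2$, record its motion $M$ modulo $\Lambda$. For each remaining unit square, record all the $z$ whose cells meet it. There are $O(\lambda/\eta^2)$ such $z$ in total. Indeed, only $O(1)$ nearly regular cells meet a unit square, and the other cells meeting $Q_0$ number $O(\lambda)$.

Each item takes $O(\log k)$ bits at accuracy $k^{-2}$. By (13), the record determines $\tilde\ell_\theta$ up to $C\eta$ in $L^2(P)$. This proves (14).

**Step 4: the empirical optimum has small energy.** Discretizing $\theta$ gives a $k^{-3}$-net of $\mathcal F_\lambda$ in the supremum norm, with log-cardinality $O(k\log k)$. Chain through this net at the $O(\log k)$ dyadic scales $\eta\ge k^{-1/2}$.

The links at scale $\eta$ are bounded and have variance $O(\eta^2)$. The logarithm of their number is at most $C\min\{\lambda\eta^{-2}\log^2k,\ k\log k\}$. Bernstein's maximal inequality therefore gives
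$$k\,\mathbb E\sup_{f\in\mathcal F_\lambda}|(P_S-P)(f-\ell^*)|\le Ck\log^2k\Big(\sqrt{\frac\lambda m}+\frac km\Big)+\frac{C}{k^2}=o(1)\sqrt\lambda, \tag{15}$$
uniformly in $\lambda\ge1$, because $m\gg k^2\log^4k$.

Since $P_S\ell_{\hat\theta}\le P_S\ell_J=P_S\ell^*$,
$$\mathcal E(\hat\theta)+kP_S(\ell_{\hat\theta}-\tilde\ell_{\hat\theta})\le k(P-P_S)(\tilde\ell_{\hat\theta}-\ell^*).$$
Both terms on the left are non-negative. By (15) and Markov's inequality, the probability that $\hat\theta$ is fine with $2^{i-1}<\mathcal E(\hat\theta)\le2^i$ is $o(1)2^{-i/2}$. Sum over $i\ge1$, and then use (15) with $\lambda=1$. This shows that
$$\mathcal E(\hat\theta)\to0\quad\text{and}\quad kP_S(\ell_{\hat\theta}-\tilde\ell_{\hat\theta})\to0\quad\text{in probability.} \tag{16}$$

**Step 5: the boundary fixes the lattice.** For each fixed $r>0$, with probability tending to one, every disc of radius $r$ in $\Omega$ has $kP_S$-mass at least $r^2$. So it suffices to prove that $d_P(\theta,J)\to0$ for deterministic sequences of samples and fine $\theta$ that satisfy this property and (16). By Step 1, all cells of $\tilde\theta$ are uniformly $o(1)$-close to regular hexagons.

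Suppose that the cell of some $z\in\tilde\theta\setminus\theta$ meets $\Omega$ in an area bounded away from zero. Then $\ell_\theta-\tilde\ell_\theta\ge c$ on a disc of fixed radius in $\Omega$, which contradicts (16). So each such cell meets $\Omega$ in area $o(1)$. By periodicity, the cell of each $z\in\theta$ lies in $\Omega$ up to area $o(1)$.

Now take any subsequential local limit around points of $\partial\Omega$, recentered by vectors of $\Lambda$. In the limit, $\tilde\theta$ is a rigid copy $\Lambda'$ of $\Lambda$, and each of its cells is inside or outside the limiting domain. Hence every edge of the limiting boundary is an edge of the honeycomb of $\Lambda'$. One edge determines a honeycomb, so $\Lambda'=\Lambda$.

Let $\Phi$ and $M$ be the maps of Step 2 for $Q_0$, and let $\Pi$ be the convex hull of $J$. Its boundary stays within a bounded distance of $\partial\Omega$. So near each point of $\partial\Pi$, the map $\Phi$ is $o(1)$-close to a symmetry of $\Lambda$. These symmetries form a discrete set, and $\partial\Pi$ is connected. After composing $\Phi$ and $M$ with one symmetry, we therefore have $\Phi-\mathrm{id}=o(1)$ uniformly on $\partial\Pi$.

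By (13) and the trace inequality on $\Pi$, the map $\Phi-M$ has mean square $o(1)$ on $\partial\Pi$. The same then holds for the affine map $M-\mathrm{id}$, which is therefore $o(1)$ throughout $Q_0$. By (13) again, $P|\Phi-\mathrm{id}|^2\to0$.

Thus, outside a set of mass $o(1)$, the centroid $\theta(x)$ is within $o(1)$ of the point of $J$ nearest to $x$. Matching centroids to nearby points of $J$ gives $d_P(\theta,J)\to0$. The triangle inequality completes the proof. ∎

## D Proof of Theorem 5

### D.1 The Lower Bound

Fix a non-trivial admissible flow, and put $u_j=v(\theta_j)$. We have $R(T_t\theta)\le\int\rho_t(x)\,\delta_t(x,\theta(x))\,dP$. So (2) and (4) give
$$R(T_t\theta)+R(T_{-t}\theta)-2R(\theta)\le Ca^2t^2 .$$
Since $\nabla R(\theta)=0$, this implies $\langle u,Hu\rangle\le Ca^2$.

Let $\Sigma=\operatorname{diag}(\Sigma_j)$. Lemma 4, whose proof works for any fixed $L$, gives $\langle u,\Sigma u\rangle=\frac14P\sigma_\theta^2\ge ca^2$. By two applications of the Cauchy–Schwarz inequality, the standard deviation of $\langle\Sigma u,Z\rangle$ is
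$$|\Sigma^{1/2}H^{-1}\Sigma u|\ge\frac{\langle\Sigma u,H^{-1}\Sigma u\rangle}{\langle u,\Sigma u\rangle^{1/2}}\ge\frac{\langle u,\Sigma u\rangle^{3/2}}{\langle u,Hu\rangle}\ge ca .$$
As $|\Sigma_ju_j|\le Ca^2P(V_j)$, it follows that $\mathbb E\sum_jP(V_j)|Z_j|\ge c/a$.

On the other hand, (1) and $HZ=\xi$ give
$$\mathbb E\sum_jP(V_j)|Z_j|\le\mathbb E\sum_j|\xi_j|+Ca\,\widehat{\operatorname{instab}}(\theta)\le Ca\big(\sqrt k+\widehat{\operatorname{instab}}(\theta)\big).$$
Hence $\widehat{\operatorname{instab}}(\theta)\ge ck^{2/d}-\sqrt k$. This proves (a), and the lower bounds in (b).

### D.2 Reduction for Lattices

The quantity $\widehat{\operatorname{instab}}$ is invariant under scaling, so we keep $\Lambda$ fixed. Its Voronoi cell $V$ is centrally symmetric, so $J$ is a critical point of $R$. Formula (1) holds at $J$. Indeed, under a small displacement $u$, the points that change cluster form thin slabs along the shared facets, up to volume $O(|u|^2)$.

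Let $F_w$ be the facet of $V$ facing the lattice vector $w$. It is symmetric about $w/2$. The divergence theorem gives
$$|V|\,|e|^2=\sum_w\frac{|F_w|}{2|w|}\langle w,e\rangle^2\qquad\text{for every }e\in\mathbb R^d .$$
Extend $u$ by zero to $\Lambda\setminus J$. Including the facets on $\partial\Omega$ can only decrease the quadratic form of (1). Substituting the identity above, we obtain
$$k|V|\,\langle u,Hu\rangle\ge\frac12\sum_{z\in\Lambda}\sum_wQ_w(u_{z+w}-u_z),\qquad Q_w(e)=\frac1{|w|}\int_{F_w}\Big(\frac{\langle w,e\rangle^2}4-\Big\langle x-\frac w2,e\Big\rangle^2\Big)dx .$$

For a frequency $q\in\mathbb R^d$, put $\alpha_w=1-\cos\langle q,w\rangle$. We verify below that
$$\sum_w\alpha_wQ_w(e)\ge c\sum_{w\text{ shortest}}\alpha_w|e|^2\qquad\text{for all }q,e\in\mathbb R^d. \tag{17}$$
By Plancherel's theorem, (17) implies $H\succeq(c/k)\,\mathcal L\otimes I_d$, where $\mathcal L$ is the Dirichlet Laplacian on $\{1,\dots,\nu\}^d$. In particular, $J$ is a regular local minimizer.

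The eigenvalues of $\mathcal L$ are of order $|r|^2/\nu^2$ for $r\in\{1,\dots,\nu\}^d$, and $\Sigma\preceq(C/k)I$. By monotonicity of eigenvalues,
$$\widehat{\operatorname{instab}}(J)^2\le\Big(\frac Ck\sum_j\mathbb E|Z_j|\Big)^2\le\frac Ck\,\mathbb E|Z|^2\le C\operatorname{tr}\mathcal L^{-2}\le C\nu^4\sum_r|r|^{-4}.$$
This is $O(k^{4/d})$ for $d\le3$, and $O(k\log k)$ for $d=4$.

### D.3 The Four Lattices

Local optimality of lattice quantizers is studied in its own right in [8] and [2]. We check (17) directly, and claim no novelty for the stability of these lattices. Below, $e_\parallel$ and $e_\perp$ are the components of $e$ along $w$ and orthogonal to $w$.

**The hexagonal lattice.** Here $Q_w(e)\propto|e_\parallel|^2-\frac19|e_\perp|^2$. Take three shortest vectors with sum zero. The numbers $\sqrt{2\alpha_w}=|1-e^{i\langle q,w\rangle}|$ are the side lengths of a triangle. Heron's formula then gives $\sum_i\alpha_i^2\le2\sum_{i<j}\alpha_i\alpha_j$. So the least eigenvalue of the form $\sum\alpha_w|e_\parallel|^2$ is
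$$\frac12\Big(\sum_i\alpha_i-\Big(\sum_i\alpha_i^2-\sum_{i<j}\alpha_i\alpha_j\Big)^{1/2}\Big)\ge\frac14\sum_i\alpha_i .$$
Equivalently,
$$\sum\alpha_w|e_\perp|^2\le3\sum\alpha_w|e_\parallel|^2, \tag{18}$$
and (17) follows.

If $\theta$ is any global minimizer, then $0\le\mathcal E(\theta)\le\int_\Omega(\ell_\theta-\ell^*)\le0$. By Step 1 of Section C, all cells of $\tilde\theta$ are regular hexagons of unit area. Also $\ell_\theta=\tilde\ell_\theta$ on $\Omega$, so $\Omega$ is the union of the cells of $\theta$. One boundary edge determines the honeycomb, so $\theta=J$.

**The lattice $D_4$.** The facet vectors are the 24 roots, with $|w|^2=2$. Each facet is a regular octahedron of circumradius $1/\sqrt2$, with variance $1/20$ in every direction. Hence $Q_w(e)\propto|e_\parallel|^2-\frac1{10}|e_\perp|^2$.

Each root $w$ lies in four planes that contain a hexagon of roots. These planes meet $w^\perp$ in the four diagonals of a cube. Apply (18) to the projection of $e$ on every such plane, and sum. This gives
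$$\tfrac43\sum\alpha_w|e_\perp|^2\le12\sum\alpha_w|e_\parallel|^2 .$$
Since $9<10$, (17) follows.

**The body-centered cubic lattice.** The facets for $w=(\pm1,\pm1,\pm1)$ are regular hexagons, and those for $w=(\pm2,0,0)$ and its permutations are squares. All have side $1/\sqrt2$. Their variances in each direction are $5/48$ and $1/24$ respectively. The corresponding forms are
$$Q_w(e)=\frac{41\langle w,e\rangle^2-15|e|^2}{192},\qquad Q_w(e)=\frac{25e_i^2-|e|^2}{96},$$
where $i$ is the non-zero coordinate of $w$ in the second case.

Put $c_i=\cos q_i$, $s_i=\sin q_i$ and $y_i=s_ie_i$, and define
$$A=(1-c_1c_2c_3)|e|^2,\qquad X=2(c_3y_1y_2+c_2y_1y_3+c_1y_2y_3),\qquad Y=|y|^2 .$$
The sum on the right of (17) equals $8A$. The left side equals
$$\tfrac1{24}\big(26A+41X+25Y-|s|^2|e|^2\big).$$
Since $1-|c_ic_j|\ge(s_i^2+s_j^2)/2$, we have $|s|^2|e|^2\le3A$. So it suffices to show that $23A+41X+25Y\ge2A$.

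*Case $c_1c_2c_3<0$.* Here $A\ge|e|^2$. Using $2|e_ie_j|\le e_i^2+e_j^2$ and $|c_is_j|+|c_js_i|\le1$, we get
$$|X|\le\sum_i|s_i|e_i^2\le(A+Y)/2 ,$$
which suffices.

*Case $c_1c_2c_3\ge0$.* Changing the signs of the $y_i$, we may assume that $c_i=\cos\phi_i$ with $\phi_i\in[0,\pi/2]$, and that $\phi_1$ is the largest angle. If $\phi_1\le\phi_2+\phi_3$, then $X+Y$ is the Gram form of three unit vectors, and so it is non-negative.

Otherwise, it becomes a Gram form when $c_1$ is replaced by $\zeta=\cos(\phi_2+\phi_3)$. Since $|s_2s_3|\le(1-\zeta)/2$,
$$X+Y\ge-\tfrac12(\zeta-c_1)(1-\zeta)|e|^2\ge-\tfrac18(1-c_1)^2|e|^2\ge-A/8 .$$
Also $A+X=\frac18\sum_{w\text{ shortest}}\alpha_w\langle w,e\rangle^2\ge0$. Hence
$$23A+41X+25Y=7A+16(A+X)+25(X+Y)\ge3A .$$

**The lattice $\mathbb Z$.** Equal intervals are the unique optimum, by strict convexity of $l\mapsto l^3$, and (17) is immediate. Let $u_j=(Z_j+Z_{j+1})/2$ be the displacement of the $j$-th boundary, with $u_0=u_k=0$. The equation $HZ=\xi$ reads $Z_j=(u_{j-1}+u_j)/2+k\xi_j$, where $\operatorname{Var}(k\xi_j)=k/12$. Thus
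$$2u_j-u_{j-1}-u_{j+1}=2k(\xi_j+\xi_{j+1}).$$
The Green function of the left side is $\min(i,j)(k-\max(i,j))/k$. With $x=j/k$, this gives $\operatorname{Var}u_j=\frac49k^4x^2(1-x)^2+O(k^3)$. Therefore
$$\widehat{\operatorname{instab}}(J)=\frac2{\sqrt\pi\,k}\sum_j\sqrt{\operatorname{Var}u_j}=(1+o(1))\frac{2k^2}{9\sqrt\pi}.\qquad∎$$
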